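# A necessary and sufficient condition for extreme point local optimality in quasiconcave bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel programs over a bounded polyhedron, with continuous quasiconcave objective functions, in which the second level problem is solved locally. Calvete and Galé stated that, under a strong regularity condition, some extreme point of the polyhedron is a local solution. We show that, under that condition, there may be no local solution at all. We then determine exactly when an extreme point local solution exists for every continuous quasiconcave first level objective, and how many can be guaranteed. This characterization needs no uniqueness, differentiability or constraint qualification.

If the second level local solutions are strict and form a locally closed set, the guaranteed number is the number of sinks of a directed graph on the extreme points. If that set is closed, it is the number of its connected components. Deciding whether the number is positive is PSPACE-hard, even for a separable concave quadratic second level objective.

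**Keywords:** Bilevel programming, quasiconcave function, semi-local solution, local optimality, extreme point, computational complexity

**AMS Classification:** 90C26, 90C30, 90C60

## 1 Introduction

In a bilevel program a first level decision maker chooses $x_1\in\mathbb R^{n_1}$, and a second level decision maker answers with $x_2\in\mathbb R^{n_2}$:

$$\begin{aligned}\text{Minimize}\quad & f_1(x_1,x_2),\quad\text{where } x_2 \text{ solves}\\ \text{Minimize}\quad & f_2(x_1,x_2)\\ \text{subject to:}\quad & (x_1,x_2)\in S.\end{aligned}\tag{1}$$

Throughout, $S$ is a non-empty bounded polyhedron, $f_2$ is continuous on $S$ and quasiconcave in $x_2$, and $f_1$ is *admissible*, that is, continuous and quasiconcave on $S$. We call (1) the quasiconcave bilevel programming (QCBP) problem.

Let $S_1$ be the projection of $S$ onto $\mathbb R^{n_1}$. For $x_1\in S_1$ the second level problem is

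$$\text{Minimize}\quad f_2(x_1,x_2)\qquad\text{subject to:}\quad x_2\in S(x_1)=\{x_2:(x_1,x_2)\in S\}.\tag{2}$$

We write $M(x_1)$ for its global solutions and $L(x_1)$ for its local solutions. As in [4, 7], any local solution is an acceptable answer, so the induced region is

$$\mathrm{IR}=\{(x_1,x_2):x_1\in S_1,\ x_2\in L(x_1)\}.$$

Linear bilevel problems have an optimal solution at an extreme point of $S$ [2]. Calvete and Galé [3] extended this to quasiconcave objectives when (2) is solved globally and $M(x_1)$ is always a singleton. Calvete, Galé, Dempe and Lohse [5] allowed first level constraints involving $x_2$. They proved that, under uniqueness, quasiconcavity characterizes the extreme point property, and showed by an example that the property can fail without uniqueness.

Local answers at the second level were studied by Falk and Liu [7], and recently by Liu, Xu and Zhang [11]. In that setting, Theorem 9 of Calvete and Galé [4] replaces uniqueness by a strong regularity condition and asserts that some extreme point of $S$ is a local solution to (1).

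The purpose of this paper is to find the exact condition under which this conclusion holds for all admissible $f_1$. For fixed $S$ and $f_2$, let

$$\nu=\min_{f_1\text{ admissible}}\ \#\{\text{extreme points of } S \text{ that are local solutions to (1)}\}.$$

The assertion of [4] is that $\nu\ge1$, and we show that it is false as stated. Our main result, Theorem 10, gives a formula for $\nu$ with no further assumption on the second level problem. Under a regularity condition much weaker than that of [4], the formula counts the sinks of a directed graph. To our knowledge, no necessary and sufficient condition of this kind was known.

Section 2 contains the counterexample and Section 3 the definitions. Section 4 proves the main theorem and derives corrected versions of the theorem of [4]. Section 5 shows that deciding whether $\nu\ge1$ is PSPACE-hard, and Section 6 concludes.

## 2 Does strong regularity guarantee a local solution?

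The hypothesis of [4] is the following.

**(SR)** *For every $x_1\in S_1$, all local solutions to (2) satisfy the strong second-order sufficient condition and the linear independence condition (LI).*

Constraints that do not involve $x_2$ must be left out of LI. Otherwise LI would make $S(x_1')$ non-empty for all $x_1'$ near any $x_1\in S_1$, which is impossible because $S_1$ is compact. With this reading, consider

$$\begin{aligned}\text{Minimize}\quad & -3x_1+2x_2,\quad\text{where } x_2\text{ solves}\\ \text{Minimize}\quad & -x_2^2\\ \text{subject to:}\quad & x_1-2\le x_2\le 2x_1-1,\qquad 0\le x_1\le3.\end{aligned}\tag{3}$$

The interval $S(x_1)$ has positive length. Its right endpoint is a local solution exactly when it is positive, its left endpoint exactly when it is negative, and no other point is one. Hence

$$\mathrm{IR}=\{(x_1,2x_1-1):\tfrac12<x_1\le3\}\ \cup\ \{(x_1,x_1-2):0\le x_1<2\}.$$

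At each of these points exactly one constraint involving $x_2$ is active, and its multiplier is positive. So LI holds, and the second-order condition holds because it concerns the subspace $\{0\}$.

On the first segment $f_1=x_1-2$, and on the second $f_1=-x_1-4$. On both, $f_1$ strictly decreases towards the missing endpoint. Thus **problem (3) satisfies (SR) and has no local solution**. The gap in [4] is the passage to the limit in its Lemma 6, which needs IR to be closed.

Closedness is not necessary, however. Replace $2x_1-1$ by $2x_1+1$ in (3). Then IR consists of the whole upper edge of $S$ and the same half-open lower segment. It is not closed, yet for every admissible $f_1$ one end of the upper edge is a local solution.

## 3 Local optimality, traps and sinks

We write $z=(x_1,x_2)$ and denote by $E$ the set of extreme points of $S$.

**Definition 1** ([7])**.** *The points of IR are called semi-local solutions. A point $z^*\in\mathrm{IR}$ is a local solution to (1) if $f_1(z^*)\le f_1(z)$ for all $z\in\mathrm{IR}$ near $z^*$.*

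A *weight vector* of $z\in S$ is a vector $\lambda\in\mathbb R^E$ with $\lambda\ge0$, $\sum_v\lambda_v=1$ and $\sum_v\lambda_vv=z$. For $A\subset E$ put $\lambda(A)=\sum_{v\in A}\lambda_v$.

**Definition 2.** *Let $B\subset W\subset E$. A point $w\in B$ is held by $(B,W)$ if $w\in\mathrm{IR}$ and, for every $\varepsilon>0$, all points of IR sufficiently near $w$ have a weight vector with*

$$\lambda(E\setminus W)\le\varepsilon\,\lambda(W\setminus B).\tag{4}$$

*A non-empty set $W\subset E$ is a trap if every non-empty $B\subset W$ contains a point held by $(B,W)$.*

For instance, a non-empty $W\subset E\cap\mathrm{IR}$ is a trap if, near each point of $W$, IR is contained in $\operatorname{conv}W$. The right-hand side of (4) allows for pieces of IR that leave $\operatorname{conv}W$ tangentially.

**Definition 3.** *The second level problem is regular if the following hold.*

- **(R1)** *IR is locally closed: each of its points has an open neighborhood $U$ such that $\mathrm{IR}\cap U$ is closed in $U$.*
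- **(R2)** *If $x_2\in L(x_1)$ and $x_1^k\to x_1$ in $S_1$, there are $x_2^k\in L(x_1^k)$ converging to $x_2$.*
- **(R3)** *If $x_2\in L(x_1)$, then $L(x_1)$ contains a neighborhood of $x_2$ in the smallest face of $S(x_1)$ containing $x_2$.*

Regularity allows non-smooth objectives, degenerate constraints and non-isolated solutions. We shall see that (SR) implies it.

**Definition 4.** *The directed graph $D$ has node set $E$. It has an arc $v\to w$ if $[v,w]$ is an edge of $S$ and IR contains all points of that edge sufficiently near $v$, including $v$. A non-empty set $W\subset E\cap\mathrm{IR}$ is absorbing if no arc leaves it. A sink is a minimal absorbing set.*

Every absorbing set contains a sink. Distinct sinks are disjoint, since a non-empty intersection of absorbing sets is absorbing. The notion is analogous to the sink equilibria of [8].

We use four standard facts.

- **(P1)** If $x_2\in S(x_1)$ and $x_1^k\to x_1$ in $S_1$, there are $x_2^k\in S(x_1^k)$ converging to $x_2$. This follows from Hoffman's error bound [10].
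- **(P2)** If $G$ is the smallest face of $S$ containing $(x_1,x_2)$, its slice at $x_1$ is the smallest face of $S(x_1)$ containing $x_2$. Both are defined by the same active constraints.
- **(P3)** The edges of a polytope connect its extreme points. Near an extreme point $v$, the polytope coincides with the convex hull of $v$ and its neighbors [14].
- **(P4)** For $c\in\mathbb R^E$, the envelope $\hat c(z)=\max\{\sum_v\lambda_vc_v:\lambda\text{ a weight vector of }z\}$ is concave, continuous and piecewise linear (see [6]). A point of an edge has only one weight vector, so $\hat c(v)=c_v$ on $E$ and $\hat c$ is affine on each edge.

## 4 Extreme point local solutions to the QCBP problem

The first two lemmas make no assumption on IR.

**Lemma 5.** *For every admissible $f_1$, every trap contains a local solution.*

*Proof.* Let $W$ be a trap, $\mu=\min_Wf_1$ and $B=\{v\in W:f_1(v)=\mu\}$. Let $w\in B$ be held by $(B,W)$.

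If $B=W$, put $\varepsilon=1$. Otherwise $f_1>\mu$ on $\operatorname{conv}(W\setminus B)$ by quasiconcavity. By continuity and compactness we can then choose $\varepsilon>0$ so that $f_1>\mu$ at all points of $S$ within distance $\varepsilon\operatorname{diam}S$ of that set.

Let $z\in\mathrm{IR}$ be so near $w$ that it has a weight vector satisfying (4). If $\lambda(W\setminus B)=0$, then $z\in\operatorname{conv}B$ and $f_1(z)\ge\mu$. Otherwise let

$$p=\frac1{\lambda(E\setminus B)}\sum_{v\notin B}\lambda_vv\in S.$$

By (4), the points outside $W$ have total weight at most $\varepsilon$ in this combination. So $p$ is within distance $\varepsilon\operatorname{diam}S$ of $\operatorname{conv}(W\setminus B)$, and $f_1(p)>\mu$. Since $z\in\operatorname{conv}(B\cup\{p\})$, again $f_1(z)\ge\mu=f_1(w)$. □

**Lemma 6.** *If $T\subset E$ meets every trap, there is a concave piecewise linear $f_1$ for which no point of $E\setminus T$ is a local solution.*

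*Proof.* Put $W_1=E$. While $W_i\ne\emptyset$, choose a non-empty $B_i\subset W_i$ as follows, and put $W_{i+1}=W_i\setminus B_i$.

- If $W_i$ is a trap, let $B_i$ consist of one point of $T\cap W_i$.
- Otherwise, let $B_i$ be a set containing no point held by $(B_i,W_i)$.

The sets $B_i$ partition $E$.

Let $v\in(B_i\cap\mathrm{IR})\setminus T$. Since $v$ is not held, there are $\varepsilon_v>0$ and points $z\in\mathrm{IR}$ arbitrarily near $v$ all of whose weight vectors satisfy

$$\lambda(E\setminus W_i)>\varepsilon_v\,\lambda(W_{i+1}).\tag{5}$$

Choose $\delta\in(0,1)$ with $\delta\le(1-\delta)\varepsilon_v$ for all such $v$ and all $i$. Put $c_u=-\delta^j$ for $u\in B_j$, and let $f_1=\hat c$.

For $v$ and $z$ as above, and any weight vector $\lambda$ of $z$, (5) gives

$$\sum_u\lambda_u(c_u-c_v)\le\delta^i\lambda(W_{i+1})-\delta^{i-1}(1-\delta)\,\lambda(E\setminus W_i)<0.$$

Hence $f_1(z)<f_1(v)$, and $v$ is not a local solution. □

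We now turn to the geometry of IR. The extreme point argument in the next proof is that of [4, Lemma 4], and the persistence argument is the usual one behind Berge's maximum theorem.

**Lemma 7.** *If all local solutions to (2) are strict, then they are extreme points of $S(x_1)$, and (R2) and (R3) hold. Condition (R3) also holds if $f_2$ is concave in $x_2$.*

*Proof.* Let $x_2$ be a strict local solution. If it were the midpoint of a short segment in $S(x_1)$, quasiconcavity would give an endpoint with no larger value. So $x_2$ is an extreme point, and (R3) is trivial.

Take a closed ball $V$ centered at $x_2$ such that $x_2$ is the only minimizer of $f_2(x_1,\cdot)$ on $S(x_1)\cap V$. Let $x_1^k\to x_1$ in $S_1$. By (P1), for large $k$ there is a minimizer $x_2^k$ of $f_2(x_1^k,\cdot)$ on $S(x_1^k)\cap V$, and every cluster point of $(x_2^k)$ has value at most $f_2(x_1,x_2)$. Thus $x_2^k\to x_2$. For large $k$ the point $x_2^k$ is interior to $V$, so it belongs to $L(x_1^k)$. This proves (R2).

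Finally, a concave function with a local minimum in the relative interior of a face is constant on that face near the minimum. The nearby points of the face are then local solutions too. □

**Lemma 8.** *Assume (R2) and (R3). Let $U$ be an open convex set such that $\mathrm{IR}\cap U$ is closed in $U$. If a face $G$ of $S$ satisfies $\operatorname{ri}G\cap U\cap\mathrm{IR}\ne\emptyset$, then $G\cap U\subset\mathrm{IR}$.*

*Proof.* For $z=(x_1,x_2)\in\mathrm{IR}\cap U$, let $Q(z)$ be the set of points with first component $x_1$ in the smallest face of $S$ containing $z$. By (P2) and (R3), the non-empty set $\mathrm{IR}\cap U\cap\operatorname{ri}Q(z)$ is open in the convex set $U\cap\operatorname{ri}Q(z)$. It is also closed there, so the two sets are equal. Taking closures in $U$,

$$Q(z)\cap U\subset\mathrm{IR}.\tag{6}$$

Now let $z\in\mathrm{IR}\cap U\cap\operatorname{ri}G$, and let $z^k\to z$ with $z^k\in G$. By (R2) there are $\hat z^k\in\mathrm{IR}$, with the same first component as $z^k$, converging to $z$.

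For large $k$ both points lie in $U$. Moreover, the smallest face containing $\hat z^k$ contains $z$, because the finitely many faces that miss $z$ are at positive distance from it. That face therefore contains $G$. So $z^k\in Q(\hat z^k)\cap U$, and $z^k\in\mathrm{IR}$ by (6).

Thus $\mathrm{IR}\cap U\cap\operatorname{ri}G$ is non-empty, open and closed in the convex set $U\cap\operatorname{ri}G$, and so equals it. Taking closures in $U$ finishes the proof. □

Consequently, for a regular second level problem, IR coincides near each of its points $z$ with a union of faces containing $z$.

**Lemma 9.** *If the second level problem is regular, the traps are exactly the absorbing sets.*

*Proof.* Let $W$ be a trap and $w\in W$. Taking $B=\{w\}$ shows that $w$ is held, so $w\in\mathrm{IR}$. Suppose $w\to u$ with $u\notin W$. The points of $(w,u)$ near $w$ belong to IR, and their only weight vector has $\lambda(E\setminus W)>0=\lambda(W\setminus B)$. This contradicts (4), so $W$ is absorbing.

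Conversely, let $W$ be absorbing and $w\in W$. Near $w$, IR is a union of faces $G$ containing $w$. Every edge of such a face at $w$ gives an arc, so the neighbors of $w$ in $G$ lie in $W$. By (P3), IR is contained in $\operatorname{conv}W$ near $w$. Hence $W$ is a trap. □

We can now prove the main result.

**Theorem 10.**

**(a)** *The number $\nu$ is the least cardinality of a subset of $E$ that meets every trap, and it is attained by a concave piecewise linear $f_1$. In particular, an extreme point of $S$ is a local solution for every admissible $f_1$ (the point depending on $f_1$) if and only if a trap exists.*

**(b)** *Suppose the second level problem is regular. Then $\nu$ is the number of sinks of $D$. For every admissible $f_1$, each sink contains a local solution. For some strictly concave admissible $f_1$, problem (1) has exactly $\nu$ local solutions in all, extreme or not.*

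*Proof.* (a) By Lemma 5, for any admissible $f_1$ the extreme point local solutions meet every trap. Lemma 6, applied to a smallest set meeting every trap, gives the reverse inequality.

(b) By Lemma 9, a set meets every trap if and only if it meets every sink. Sinks are disjoint, so the first two assertions follow from (a) and Lemma 5.

Let $T$ consist of one point of each sink. From every $v\in E$ there is a directed path, possibly of length zero, to $T\cup(E\setminus\mathrm{IR})$. Otherwise the nodes reachable from $v$ would form an absorbing set missing $T$. Let $c_v$ be the length of a shortest such path, and put

$$f_1(z)=\hat c(z)-\eta\|z\|^2,\qquad\eta>0.$$

Each $v\in(E\cap\mathrm{IR})\setminus T$ has an arc $v\to w$ with $c_w=c_v-1$. By (P4), the derivative of $f_1$ at $v$ in the direction $w-v$ is $-1-2\eta\,v^\top(w-v)$. For small $\eta$ this is negative for all such $v$, so none of them is a local solution.

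By Lemma 8, a point of $\mathrm{IR}\setminus E$ is the midpoint of a segment contained in IR. It is not a local solution, since $f_1$ is strictly concave. Hence all local solutions lie in $T$. Each sink contains one, so they are exactly the points of $T$. □

For regular problems this is a dichotomy. Either every admissible $f_1$ has an extreme point local solution, or some strictly concave $f_1$ has no local solution at all.

In problem (3), the extreme points in IR are $(3,5)$ and $(0,-2)$. They have arcs to $(0,-1)$ and $(3,1)$ respectively, which are outside IR. So there is no sink.

The first corollary recovers the union-of-faces description sought in [3, 4] and repairs the theorem of [4] without LI.

**Corollary 11.**

**(a)** *Suppose the second level problem is regular. Every compact connected component $K$ of IR is a union of faces of $S$, and $K\cap E$ is a sink. Every admissible $f_1$ attains its minimum over $K$ at an extreme point of $S$, which is a local solution.*

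**(b)** *If IR is closed and (R2) and (R3) hold, then $\nu$ is the number of connected components of IR. Moreover, every admissible $f_1$ attains its global minimum over IR at an extreme point of $S$.*

**(c)** *The hypotheses of (b) hold if $f_2$ is continuously differentiable, all local solutions to (2) are strict, and every extreme point of $S(x_1)$ satisfying the Karush-Kuhn-Tucker (KKT) conditions of (2) is a local solution.*

*Proof.* (a) By Lemma 8, IR is locally connected, so $K$ is open in IR. Suppose $K$ meets $\operatorname{ri}G$ for a face $G$. Then $K\cap\operatorname{ri}G$ is open in $\operatorname{ri}G$ by Lemma 8, and closed by compactness. Hence $G\subset K$, and $K$ is a union of faces.

The arcs starting in $K\cap E$ are therefore the edges contained in $K$, in both directions. They connect $K\cap E$ by (P3), so $K\cap E$ is a sink. By quasiconcavity, the minimum over $K$ is attained in $K\cap E$. The minimizer is a local solution because $K$ is open in IR.

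(b) The problem is regular and all components are compact. Their extreme points form sinks that cover $E\cap\mathrm{IR}$, so there are no other sinks. Apply (a) and Theorem 10.

(c) Lemma 7 gives (R2) and (R3). Let $z^k\in\mathrm{IR}$ converge to $z=(x_1,x_2)$. We may assume that the same constraints are active at all $z^k$. By Lemma 7 their gradients with respect to $x_2$ span $\mathbb R^{n_2}$. Since the constraints are affine, $-\nabla_{x_2}f_2(z^k)$ lies in the closed cone generated by these gradients. The same constraints are active at $z$. So $x_2$ is an extreme point of $S(x_1)$ satisfying the KKT conditions, and $z\in\mathrm{IR}$. □

For example, (c) applies to $f_2=-x_2^2$ on $S=\{|x_1|+|x_2|\le1\}$. Here both the uniqueness assumed in [3, 5] and the condition LI assumed in [4] fail.

The second corollary gives the exact answer under (SR). A *basis* is a set $I$ of $n_2$ constraints whose gradients with respect to $x_2$ are linearly independent. Making them equalities defines an affine map $x_2=\varphi_I(x_1)$.

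**Corollary 12.** *Suppose all local solutions to (2) are strict and satisfy LI, as is the case under (SR). Then the second level problem is regular, and $\nu$ is the number of bases $I$ such that $\varphi_I(x_1)\in L(x_1)$ at every extreme point $x_1$ of $S_1$.*

*Proof.* Lemma 7 gives (R2) and (R3). Together with LI, it shows that at each $z=(x_1,x_2)\in\mathrm{IR}$ the active constraints involving $x_2$ form a basis $I$. Points of IR near $z$ have no other active constraints of this kind, so they have the same basis.

Let $X\supset S_1$ be the polyhedron defined by the constraints not involving $x_2$. For $x_1'\in X$ near $x_1$, the point $(x_1',\varphi_I(x_1'))$ lies in $S$. By (R2) and the preceding paragraph, it lies in IR. So $S_1$ coincides with $X$ near $x_1$, and IR coincides near $z$ with the graph of $\varphi_I$ over $S_1$. It also coincides near $z$ with the face $G_I$ of $S$ on which $I$ is active. This proves (R1).

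It follows that $z\in E$ if and only if $x_1$ is an extreme point of $S_1$. In that case the arcs leaving $z$ are the edges of $G_I$ at $z$, and they project onto initial segments of the edges of $S_1$ at $x_1$, one for each. If the head of such an arc is in IR, its basis is $I$. It then projects onto an extreme point of $S_1$, which must be the other end of the edge.

By (P3), an absorbing set containing $z$ therefore contains

$$W_I=\{(x_1',\varphi_I(x_1')):x_1'\text{ an extreme point of }S_1\}.$$

Conversely, if $W_I\subset\mathrm{IR}$, then $G_I$ is the graph of $\varphi_I$ over all of $S_1$. Its set of extreme points is $W_I$, which is thus absorbing. So the sinks are the sets $W_I$ contained in IR. Different bases give different sinks, because a point of IR determines its basis. □

**Remark 13.** Theorem 10(a) uses only that IR is a subset of $S$. It therefore applies when (2) is solved globally, and when there are additional first level constraints. This gives an exact criterion for local solutions in the situation without uniqueness considered in [5].

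Lemmas 8 and 9, Theorem 10(b) and Corollary 11(a),(b) also hold, with the same proofs, when $M$ replaces $L$ in IR and in Definition 3. If $M$ is single-valued, then by (P1) it is continuous, and its values are extreme points. Corollary 11(b) then gives the extreme point theorem of [3].

## 5 How hard is the condition to check?

Checking local optimality of a given point is NP-hard already for linear bilevel problems [13]. We show that deciding whether $\nu\ge1$ is PSPACE-hard. In this section we write $x,y$ for $x_1,x_2$, and $e_j$ for unit vectors. We fix

$$f_2(x,y)=\sum_{j=1}^{n_2}y_j(1-y_j).\tag{7}$$

This function is strictly concave in $y$. So $y$ is a local solution to (2) if and only if the derivative of $f_2$ is positive in every non-zero feasible direction of $S(x)$ at $y$. In particular, all local solutions are strict.

A *pattern* is a triple $(i,b,\sigma)$, where $i$ is an index, $b\in\{0,1\}$, and $\sigma\in\{0,1\}^J$ for some set $J$ of indices other than $i$. A point $p\in\{0,1\}^{n_2}$ *matches* it if $p_i=b$ and $p_J=\sigma$. A *rule* is one of the following:

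- an *exit*, which consists of one pattern;
- a *switch*, which consists of two patterns $(i,0,\sigma)$ and $(i,1,\sigma)$.

A list of rules defines a graph $\Gamma$ on $\{0,1\}^{n_2}$. Two points are joined if they differ in one coordinate only and match the two patterns of a switch. A component of $\Gamma$ is *safe* if none of its points matches an exit.

The next proof adapts two known devices: the clock with restart used for connectivity of Boolean solution spaces [9], and reversible evaluation [1].

**Lemma 14.** *Given a list of rules, it is PSPACE-hard to decide whether $\Gamma$ has a safe component.*

*Proof.* Take a deterministic polynomial space machine that always halts, and an input. Encode a flag, a configuration and a counter as a string $u$ of polynomial length, the range of the counter exceeding the running time. Let $u^0$ be the unflagged string with the initial configuration and counter zero. Define $F(u)$ by the first applicable case:

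1. If $u$ is flagged, $F(u)=u$.
2. If its configuration is accepting, set the flag.
3. If its configuration has a successor and the counter is not maximal, advance both.
4. Otherwise $F(u)=u^0$.

Let $\Gamma_F$ be the graph with edges $\{u,F(u)\}$. Every orbit reaches a flagged string or $u^0$. So if the machine accepts, every component of $\Gamma_F$ contains a flagged string. If it rejects, $u^0$ lies on an unflagged cycle, which all orbits in its component enter. That component has no flagged string, since flagged strings are fixed.

Take a polynomial size circuit that outputs 1 on $(a,a')$ exactly when $a=a'$, $a'=F(a)$ or $a=F(a')$. Let its gates $1,\dots,m$ have fan-in at most two and be topologically ordered, with output gate $m$.

A point $p$ consists of registers $a$ and $a'$, a selector bit, gate bits $\gamma_1,\dots,\gamma_m$ and check bits $\beta_1,\dots,\beta_m$. Its *content* is the selected register. Gate $l$ is *correct* if $\gamma_l$ is the value computed from the current bits of its inputs; for $l=m$ we also require $\gamma_m=1$.

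The switches allow us to flip:

- a gate bit, or a bit of the unselected register, when all check bits are 0;
- $\beta_l$, when the earlier check bits are 1, the later ones are 0, and gate $l$ is correct;
- the selector, when all check bits are 1.

The exits are matched by the points such that:

- $\beta_l=0$ and $\beta_{l+1}=1$ for some $l$;
- $\beta_l=1$ and gate $l$ is incorrect for some $l$;
- the content is flagged.

Correctness of a gate depends on at most three bits, so polynomially many rules suffice.

Call a point *sound* if it matches no exit of the first two kinds. Switches preserve soundness. From a sound point we can clear the check bits, and then set the gate bits and the unselected register arbitrarily. We can then set all check bits and flip the selector exactly when the circuit outputs 1.

Hence two sound points are connected in $\Gamma$ if and only if their contents are connected in $\Gamma_F$. Every string is the content of a sound point. So $\Gamma$ has a safe component exactly when the machine rejects. Since PSPACE is closed under complement, the lemma follows. □

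Given rules $1,\dots,n_1$, let $\Delta=\{x\in\mathbb R^{n_1}:x\ge0,\ \sum_kx_k\le1\}$. Let $S$ consist of the points $(x,y)\in\Delta\times[0,1]^{n_2}$ such that, for every pattern $(i,b,\sigma)$ of every rule $k$,

$$|y_i-b|+\tfrac23\sum_{j\in J}|y_j-\sigma_j|\ \ge\ x_k-\tfrac12.\tag{8}$$

These constraints are affine on the cube. For $x\in\Delta$, at most one rule has $t=x_k-\frac12>0$. We call that rule *active*, and note that $t\le\frac12$.

For $p\in\{0,1\}^{n_2}$, define $\psi_p(x)=p$ unless $p$ matches a pattern $(i,b,\sigma)$ of the active rule. In that case, obtain $\psi_p(x)$ by moving $p_i$ a distance $t$ towards $\frac12$. Let $K_p\subset S$ be the graph of the continuous map $\psi_p$ over $\Delta$.

The set $K_p$ is a connected union of faces of $S$. One face is given by $y=p$. For each pattern matched by $p$, another is given by equality in (8) together with $y_j=p_j$ for $j\ne i$.

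For $p\ne q$, the sets $K_p$ and $K_q$ meet exactly when a switch $k$ joins $p$ and $q$. They then share the extreme point $(e_k,\psi_p(e_k))$ of $S$.

Finally, let $Z_0\subset E$ be the set of points $(e_k,\psi_p(e_k))$ where $k$ is an exit matched by $p$.

**Lemma 15.** *For (7) and (8), IR is locally closed and*

$$\mathrm{IR}=\Big(\bigcup_pK_p\setminus Z_0\Big)\cup Z,$$

*where $Z\cap E=\emptyset$ and the closure of $Z$ meets no $K_p$.*

*Proof.* If no rule is active, $S(x)$ is the cube and the local solutions are its vertices. Suppose rule $k$ is active.

Every extreme point of $S(x)$ lies on an edge of the cube. This is clear if at most one constraint (8) of rule $k$ is tight. If two are tight, adding them gives $t=\frac12$, $y_i=\frac12$ and $y_J=\sigma$. The other coordinates do not appear in these constraints, so they are 0 or 1.

At a vertex of the cube, the left side of (8) is either 0 or at least $\frac23>t$. The feasible vertices are global solutions to (2), and are the points $\psi_p(x)=p$. Every other extreme point lies on an edge issuing from some $p$ that matches a pattern of rule $k$. Reflecting coordinates, which preserves (7), assume $p=0$. Two cases remain.

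*Case $y=te_i=\psi_p(x)$.* A feasible direction has $d_j\ge0$ for $j\ne i$, and $d_i\ge-\frac23\sum_{j\in J}d_j$. Its derivative is

$$(1-2t)d_i+\sum_{j\ne i}d_j\ \ge\ \tfrac13\sum_{j\ne i}d_j.$$

For $d\neq0$ this is positive, unless $t=\frac12$ and $d$ is a positive multiple of $e_i$. At $t=\frac12$ that direction is feasible for an exit and infeasible for a switch. So $y$ is a local solution exactly when $(x,y)\notin Z_0$.

*Case $y=\frac32te_j$ with $j\in J$.* The cone of feasible directions is generated by

$$e_j,\qquad 2e_i-3e_j,\qquad e_l-e_j\ \ (l\in J\setminus\{j\}),\qquad e_l\ \ (l\notin J\cup\{i\}).$$

The corresponding derivatives are $1-3t$, $9t-1$, $3t$ and $1$. So $y$ is a local solution exactly when $\frac19<t<\frac13$.

Let $Z$ collect the local solutions of the second case. No point of $Z$ is extreme in $S$: we can move $x$ both ways along the line through $x$ and $e_k$, while $y$ follows affinely. On the closure $\bar Z$ a coordinate other than $i$ is fractional, so $\bar Z$ meets no $K_p$.

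Finally, IR is the compact set $\bigcup_pK_p\cup\bar Z$ minus the compact set $Z_0\cup(\bar Z\setminus Z)$. Hence it is locally closed. □

**Theorem 16.** *Let $f_2$ be given by (7), and let $S$ be given by rational inequalities. Deciding whether $\nu\ge1$ is PSPACE-hard. Restricted to instances whose second level problem is regular, the question is PSPACE-complete.*

*Proof.* The instances (8) are regular by Lemmas 7 and 15. If $C$ is a safe component of $\Gamma$, then $\bigcup_{p\in C}K_p$ is a compact connected component of IR. So $\nu\ge1$ by Corollary 11(a).

Conversely, let $\nu\ge1$, and let $W$ be a sink. By Lemma 15, $W$ meets some $K_p$. The edges in $K_p$ connect the points of $K_p\cap E$, and their relative interiors lie in IR. So whenever $W$ meets $K_p$, it contains $K_p\cap E$. Then $p$ matches no exit, since $W\cap Z_0=\emptyset$, and $W$ meets $K_q$ for every neighbor $q$ of $p$. The component of $p$ is therefore safe. Hardness follows from Lemma 14.

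For membership, Theorem 10(b) shows that $\nu\ge1$ exactly when some node of $D$ cannot reach $E\setminus\mathrm{IR}$. Nodes have polynomial size.

A point belongs to IR exactly when its cone of feasible directions in $S(x)$ is pointed and the derivative of $f_2$ is positive on each extreme ray. These rays can be enumerated in polynomial space. Along the relative interior of an edge the cone is constant and each derivative is affine, so arcs can also be tested in polynomial space. Reachability is then decidable in polynomial space by Savitch's theorem [12]. □

Thus no condition testable within the polynomial hierarchy is equivalent to $\nu\ge1$, unless that hierarchy equals PSPACE.

## 6 Conclusions

Strong regularity of the second level local solutions does not guarantee that the QCBP problem has a local solution. Over a bounded polyhedron, an extreme point local solution exists for every admissible first level objective exactly when there is a trap. For regular second level problems, the guaranteed number of such solutions is the number of sinks of $D$.

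The criterion concerns all admissible objectives at once, and a particular $f_1$ may have an extreme point local solution when no trap exists. When IR is closed and the second level local solutions are strict, the global minimum over IR is also attained at an extreme point. In that case the enumerative algorithms suggested in [4] are justified.
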